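# Weak Learning Does Not Imply Strong Learning over Samplable Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether boosting remains possible when the running time of a learning algorithm may grow polynomially with the size $s$ of a circuit that samples the instances. Assuming that learning with errors is subexponentially hard, we show that it does not. There is a class of polynomial-size circuits that can be learned with error below 1% in time $s\cdot\mathrm{poly}(n)$, but on which no polynomial-time algorithm reaches error $o(1)$, even when $s$ is a fixed polynomial. The errors that can be reached are those of boosting by majority with a constant number of rounds. Linear dependence on $s$ is the threshold: with any smaller exponent, weak learning implies strong learning under all distributions. We also construct strongly learnable classes whose error decreases only as an arbitrarily small power of the hypothesis size. These separate learning over samplable distributions from distribution-free learning. Our learning algorithms are nonuniform. They become uniform under an assumed circuit lower bound, and we prove that some such lower bound is necessary.

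## 1. INTRODUCTION

A learning algorithm receives random instances labeled by an unknown concept. It outputs a hypothesis, whose *error* is the probability of mislabeling a new instance. The algorithm is *strong* if it can make the error as small as desired, and *weak* if it keeps the error noticeably below $1/2$.

In Valiant's model [Val84], one polynomial time bound must hold under all distributions of the instances. Schapire [Sch90] proved that weak and strong learning are then equivalent. Freund [Fre95] showed that, for odd $k$, a majority vote over $k$ calls to an algorithm with error $\eta$ can be made to have error

$$\beta_k(\eta)=\sum_{i>k/2}\binom ki\eta^i(1-\eta)^{k-i},\tag{1}$$

as though the hypotheses erred independently. He deduced that every learnable class can be learned to error $\varepsilon$ in time nearly linear in $1/\varepsilon$, with hypotheses of size logarithmic in $1/\varepsilon$.

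At the end of that paper Freund questioned the premise. A guarantee that is the same for all distributions is often unrealistic, and he asked for a theory in which performance bounds depend on the distribution. His Theorem 4.4 suggested that boosting might survive in such a theory.

A natural model of this kind lets the time bound be polynomial in the size $s$ of a circuit that samples the distribution. Learning over samplable distributions goes back to Blum *et al.* [BFKL93], and has been studied more recently by Hirahara and Nanashima [HN21] and by Blanc *et al.* [BKLST26]. Boosting appears well suited to it, because the distributions that a booster creates are themselves samplable. However, each new sampler contains the earlier hypotheses, and each hypothesis may be larger than the sampler it was trained on. The sizes therefore remain polynomial for only a constant number of rounds.

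We show that no algorithm avoids this obstacle. Under a standard lattice assumption, for every $\eta<1/2$ there is a class that can be learned with error $\eta$ in time $s\cdot\mathrm{poly}(n)$, while every polynomial-time algorithm has error at least $\beta_k(\eta)$, up to a negligible term, for some constant $k$ (Theorem 3.4). A constant error cannot be reduced to $o(1)$, and an advantage $\gamma$ over random guessing cannot be raised beyond $O(\gamma)$. The bound applies to all algorithms, whether or not they call the weak learner. To our knowledge, this is the first separation of weak from strong learning in this model for efficiently computable concepts.

The result is tight in two respects. The error $\beta_k(\eta)$ is attainable for every constant $k$ (Theorem 3.2). And if either the sample size or the hypothesis size of the weak learner grows as $s^{1-\zeta}$ for some $\zeta>0$, then the class is strongly learnable in Valiant's model (Theorem 3.1).

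Freund's general resource bounds also fail. For every $\zeta>0$ there is a strongly learnable class on which efficiently found hypotheses of size $H$ have error $\Omega(H^{-\zeta})$ (Theorem 3.5). Such a class is not even weakly learnable in Valiant's model. Blanc *et al.* [BKLST26] obtained a computational separation of the two models relative to a random oracle, through sets that are easy to recognize and hard to sample. Our separation uses neither.

Our negative results are conditional, as they must be unless one proves $NP\not\subseteq BPP$: otherwise all polynomial-size circuits are learnable [BEHW87]. The concept classes are artificial. Their learning algorithms use advice that is independent of the concept and the distribution, which we later remove under a second assumption.

The difficulty in the construction is that the sampler may contain the target concept, and with it every secret key. Secrecy alone cannot stop the sampler from concentrating on the mistakes of the weak hypothesis. We hide these mistakes by size instead. Each instance carries many noisy copies of its label. The noise on the $j$th copy is determined by a public random polynomial $g_j$ whose description length grows exponentially with $j$, although the instance is generated from only a short digest of $g_j$. A sampler smaller than $g_j$ cannot steer the noise, and a hypothesis smaller than $g_j$ cannot read the copy. A hypothesis of any feasible size learns nothing from the copy except its noisy value.

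Several ingredients are borrowed. Independent noisy copies underlie Freund's black-box lower bound [Fre95, Theorem 3.12]. Trevisan and Vadhan [TV00] used limited independence to extract randomness from samplable sources. The digests are those of Quach, Wee, and Wichs [QWW18]. Our argument about small readers is related to the leakage resilience that Brakerski *et al.* [BLSV18] derive from compressing a key. Decryption as a hard concept is due to Kearns and Valiant [KV94]. Certifying ciphertexts by zero-knowledge proofs is due to Naor and Yung [NY90], and was used in learning theory by Bun and Zhandry [BZ16].

Section 2 analyzes a single noisy copy, without reference to learning. Section 3 proves the results on boosting. Section 4 treats uniform algorithms and membership queries, and Section 5 lists open problems.

## 2. A NOISY CHANNEL WITH A LARGE RECEIVER

Throughout, $n$ is sufficiently large, and $\mathrm{negl}(n)$ denotes a quantity that is $n^{-\omega(1)}$. Circuits have fan-in two, and their size counts inputs and outputs. There are thus $2^{O(S\log S)}$ circuits of size at most $S$.

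Fix a polynomially bounded $\ell>2n^2$. A *tag* is an $\ell$-bit string $z=(\xi,r)$, where $r$ consists of the last $2n^2$ bits. Fix an even integer $t$ with $8\ell\le t\le2^{n^2}$, and a multiple $\eta$ of $2^{-\ell}$ with $0<\eta<1/2$. Let $\mathcal G$ be the set of the $2^{\ell t}$ polynomials of degree less than $t$ over $GF(2^\ell)$.

We read $\ell$-bit strings both as field elements and as integers in $\{0,\dots,2^\ell-1\}$. Let $e(v)=-1$ if $v<\eta2^\ell$, and $e(v)=1$ otherwise. For $g\in\mathcal G$, a sign $y$, and an $\ell$-bit *mask* $u$, define

$$F_g(z,y,u)=y\cdot e(g(z)+u),\tag{2}$$

where the sum is an integer sum modulo $2^\ell$. For a uniform mask, this is $y$ flipped with probability $\eta$.

Splitting $g$ recursively into its even and odd parts gives a circuit for $F_g$ of size $t\cdot\mathrm{poly}(n)$ and depth at most $\ell^3$. We identify $F_g$ with this circuit.

### 2.1. *Steering the Noise*

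A sender who knows $g(z)$ can force an error by its choice of mask. We show that a sender with a short description can do so only by reusing a few tags.

Let $\mu$ be a measure of total mass at most one on pairs $(z,u)$, and let $\mu(z)$ be the mass of the tag $z$. Call $z$ *$a$-light* if $\mu(z)\le1/(a^2t)$. Call $g$ *fair* to $\mu$ if, for all integers $1\le a\le t$,

$$\mu\{(z,u): z\text{ is }a\text{-light and }e(g(z)+u)=-1\}\le\eta+1/a.\tag{3}$$

**LEMMA 2.1.** *For any family of at most $2^{t/2}$ such measures, at least three quarters of the polynomials in $\mathcal G$ are fair to all of them.*

*Proof.* Fix $\mu$ and $a$, and choose $g$ uniformly. For a light tag $z$, let $Y_z$ be its contribution to the left side of (3). Then $Y_z$ depends only on $g(z)$, lies in $[0,\mu(z)]$, and has mean $\eta\mu(z)$. Put $W=\sum_z(Y_z-\mathbb EY_z)$.

The variables $Y_z$ are $t$-wise independent, so $\mathbb EW^t$ is the same as if they were independent. The light tags satisfy $\sum_z\mu(z)^2\le1/(a^2t)$. In the independent case, Hoeffding's inequality therefore gives $\Pr(|W|\ge v)\le2e^{-2a^2tv^2}$. Integrating,

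$$\mathbb EW^t\le2\,(t/2)!\,(2a^2t)^{-t/2}\le2(2a)^{-t}.$$

Hence (3) fails with probability at most $\Pr(W>1/a)\le2^{1-t}$. A union bound gives $t\,2^{t/2}\,2^{1-t}\le1/4$. ∎

### 2.2. *Encoding the Message*

We need a small sender to reveal $F_g(z,y,u)$ and nothing more. A *laconic function evaluation* scheme does this for circuits $F$ with $2\ell+1$ inputs and depth at most $\ell^3$. It has four algorithms. $\mathrm{Setup}$ draws a reference string $\rho$. The deterministic algorithm $\mathrm{Digest}(\rho,F)$ outputs a digest $d$. The randomized algorithm $\mathrm{Encode}(\rho,d,v)$ outputs an encoding $C$ of an input $v$, and $\mathrm{Decode}(\rho,F,C)$ outputs a sign. They have the following properties.

- **(L1)** Setup and Encode take time $\mathrm{poly}(n)$, and $d$ has length $\mathrm{poly}(n)$, independently of $F$. Digest takes time $|F|\,\mathrm{poly}(n)$. A circuit for Decode can be built from $\rho$ and $F$ in time $|F|\,\mathrm{poly}(n)$.
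- **(L2)** If $d=\mathrm{Digest}(\rho,F)$, then every encoding of $v$ decodes to $F(v)$.
- **(L3)** Fix $F,v,v'$ with $F(v)=F(v')$, draw $\rho$, and put $d=\mathrm{Digest}(\rho,F)$. No circuit of size $2^{\ell^3}$, given $\rho$ and $d$, distinguishes an encoding of $v$ from an encoding of $v'$ with advantage greater than $2^{-\ell^3}$.

By the *LWE assumption* we mean the following. For some $\zeta>0$, circuits of size $2^{m^\zeta}$ have advantage at most $2^{-m^\zeta}$ against learning with errors [Reg09] in dimension $m$, with modulus-to-noise ratio up to $2^{m^\zeta}$.

Under this assumption, the selectively secure scheme of [QWW18] satisfies (L1)–(L3). One uses bounded noise and takes the security parameter to be a sufficiently large power of $\ell$.

### 2.3. *Reading the Message*

Property (L3) limits what a large receiver learns. We now show that a small receiver learns nothing, even if it was designed with full knowledge of $g$.

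Assume that digests have at most $t/8$ bits. Fix $S\le t$ such that there are at most $2^{t/4}$ circuits of size at most $S$. A *test* is a randomized circuit $A$ of size at most $S$ that maps a pair $(r,C)$ to $\{0,1\}$. Given $\rho,d,\xi$, and $A$, define

$$p(r,y,u)=\Pr\big[A\big(r,\mathrm{Encode}(\rho,d,((\xi,r),y,u))\big)=1\big],$$

$$\Delta(r)=\mathbb E_u\big[p(r,1,u)-p(r,-1,u)\big],$$

where $u$ is uniform. Put $\theta=2^{-n}$.

**THEOREM 2.2.** *At least three quarters of the polynomials $g\in\mathcal G$ have the following property. Fix any $\xi$, and any randomized circuit $T$ of size at most $2^\ell$ that outputs a test. Draw $\rho$, put $d=\mathrm{Digest}(\rho,F_g)$ and $A=T(\rho,d)$, and draw $r$ uniformly. Then $\mathbb E|\Delta(r)|\le6\theta$.*

The proof has a counting part and a cryptographic part. The following definitions separate them. In each, $d=\mathrm{Digest}(\rho,F_g)$ and $z=(\xi,r)$.

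- The pair $(\xi,A)$ *respects* $g$ at $(\rho,r)$ if $|p(r,y,u)-p(r,y',u')|\le\theta$ whenever $F_g(z,y,u)=F_g(z,y',u')$.
- It *reads* $g$ at $(\rho,r)$ if it respects $g$ there and $|\Delta(r)|>3\theta$.
- The polynomial $g$ is *readable* at $\rho$ if some pair reads it for at least a $\theta$ fraction of the strings $r$.
- It is *opaque* if it is readable at a random $\rho$ with probability at most $\theta$.

**LEMMA 2.3.** *At least three quarters of the polynomials in $\mathcal G$ are opaque.*

*Proof.* Fix $\rho,d,\xi$, and $A$. These determine the function $p$. We claim that if $(\xi,A)$ reads two polynomials $g,g'$ with digest $d$ at the same $r$, then $g(z)=g'(z)$.

Suppose not. The sets $I=\{u:e(g(z)+u)=-1\}$ and $I'=\{u:e(g'(z)+u)=-1\}$ are then distinct cyclic intervals of equal length, each containing less than half of the masks. Choose $u\in I\setminus I'$ and $u'\notin I\cup I'$.

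The function $F_{g'}$ agrees on $(z,1,u)$ and $(z,1,u')$, so $|p(r,1,u)-p(r,1,u')|\le\theta$. The function $F_g$ takes both of its values on these two inputs, so every $p(r,y,u'')$ is within $\theta$ of one of these two numbers. All values of $p(r,\cdot,\cdot)$ thus lie in an interval of length $3\theta$. This contradicts $|\Delta(r)|>3\theta$ and proves the claim.

For $g$ with digest $d$, let $R_g$ be the set of $r$ at which $(\xi,A)$ reads $g$. Distinct polynomials agree on fewer than $t$ points. By the claim, two of these sets intersect in density at most $t\,2^{-2n^2}\le\theta^2/4$. If $2/\theta$ of the sets had density at least $\theta$, their union would have density at least

$$2-\binom{2/\theta}{2}\frac{\theta^2}{4}>1.$$

So fewer than $2/\theta$ of them do.

Summing over $d,\xi$, and $A$, at most $2^{t/8}2^{t/8}2^{t/4}2^{n+1}\le2^t$ polynomials are readable at $\rho$. This is less than a $\theta/4$ fraction of $\mathcal G$. The bound holds for every $\rho$, and Markov's inequality completes the proof. ∎

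*Proof of Theorem 2.2.* We show that every opaque $g$ has the stated property. Fix $r$, and fix $v=(y,u)$ and $v'=(y',u')$ with $F_g(z,v)=F_g(z,v')$.

Consider the following distinguisher. Given $\rho,d$, and an encoding $C^*$, it computes $A=T(\rho,d)$ and makes fresh encodings $C,C'$ of $(z,v),(z,v')$. Using independent coins for the three runs of $A$, it computes

$$W=\big(A(r,C)-A(r,C')\big)A(r,C^*),$$

and accepts with probability $(1+W)/2$. Its size is $2^{O(\ell)}$. Its advantage in telling whether $C^*$ encodes $(z,v)$ or $(z,v')$ is $\frac12\mathbb E\,(p(r,v)-p(r,v'))^2$.

By (L3) and Markov's inequality, $|p(r,v)-p(r,v')|>\theta$ has probability at most $2^{1-\ell^3}\theta^{-2}$. There are at most $2^{2\ell+2}$ choices of $v,v'$. Hence $(\xi,A)$ fails to respect $g$ at $(\rho,r)$ with probability at most $\theta$.

Since $g$ is opaque and $r$ is independent of $(\rho,A)$, the pair reads $g$ with probability at most $2\theta$. Thus $\Pr(|\Delta(r)|>3\theta)\le3\theta$, and $\mathbb E|\Delta(r)|\le6\theta$. ∎

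## 3. BOOSTING OVER SAMPLABLE DISTRIBUTIONS

### 3.1. *Preliminaries*

A *concept class* is a sequence $\mathbf C=(\mathbf C_n)$ of sets of functions from $\{0,1\}^{\mathrm{poly}(n)}$ to $\{-1,1\}$, all computable by circuits of one fixed polynomial size. The *complexity* of a distribution is the least size of a circuit that samples it from unbiased bits. The distribution may depend on the target concept.

A *learner* receives $n,s,\alpha,\delta$ and random labeled examples. It runs in time $\mathrm{poly}(n,s,1/\alpha,1/\delta)$ and outputs a circuit. It *has error* $\eta=\eta(n)$ if, for every $c\in\mathbf C_n$ and every distribution of complexity at most $s$, its hypothesis has error at most $\eta+\alpha$ with probability at least $1-\delta$. It is *weak* if $\eta\le1/2-1/\mathrm{poly}(n)$, and *strong* if $\eta=0$.

Until Section 4, algorithms may be nonuniform. They may use advice that depends on their numerical parameters, and its length counts toward their running time. Our lower bounds hold against such algorithms, and also allow randomized hypotheses.

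We use two further consequences of the LWE assumption. Both are secure against polynomial-size circuits.

- *Public-key encryption* of a sign [Reg09]. With bounded noise, decryption is always correct. By using a pseudorandom generator, we may assume that a key pair $(pk,sk)$ is generated from $n$ random bits.
- *Noninteractive zero-knowledge proofs* for $NP$, with statistical soundness [PS19]. Proofs are checked deterministically against a reference string $\sigma$, and honest proofs are accepted. Except with negligible probability, $\sigma$ is *sound*: no false statement of the given length has an accepted proof. A simulator generates $\sigma$ with a trapdoor $\tau$, and then produces a proof $\pi$ from $\tau$ and the statement alone. For a true statement, the real and simulated pairs $(\sigma,\pi)$ are indistinguishable.

### 3.2. *What Boosting Can Do*

Freund's two boosting algorithms give two unconditional results. The first uses the familiar observation that a distribution on few points has low complexity.

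**THEOREM 3.1.** *Suppose that $\mathbf C$ has a weak learner whose sample size, or whose hypothesis size, is at most $s^{1-\zeta}\mathrm{poly}(n,1/\alpha,1/\delta)$ for a constant $\zeta>0$. Then $\mathbf C$ is strongly learnable in Valiant's model.*

*Proof.* Let the learner have error $1/2-\gamma$. We call it with slack $\gamma/4$ and failure probability $1/2$. Let $\varepsilon,\delta$ be the desired error and failure probability.

Draw $m$ examples and apply boosting by sub-sampling [Fre95, Section 3.2]. This algorithm presents $k=O(\gamma^{-2}\log m)$ distributions on the sample. If it receives a hypothesis of error at most $1/2-\gamma/2$ for each, their majority is consistent with the sample.

Round each distribution, within total variation distance $\gamma/4$, to probabilities with $O(\log(m/\gamma))$ bits. The result has complexity at most $s=m\,\mathrm{poly}(n,\log m)$. A call on it therefore returns a suitable hypothesis with probability at least $1/2$, and we can check whether it did. With $R=\lceil\log_2(2k/\delta)\rceil$ attempts per round, all rounds succeed with probability at least $1-\delta/2$.

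Fix the weak learner's internal coins for all $kR$ calls before drawing the sample. Each chosen hypothesis can now be described either by its circuit, or by its training examples and the number of its call. In either case of the theorem, the majority has a description of

$$L=m^{1-\zeta}\,\mathrm{poly}(n,\log m,\log(1/\delta))$$

bits. The probability that some hypothesis with such a description is consistent and has error above $\varepsilon$ is at most $2^{L+1}e^{-\varepsilon m}$. This is at most $\delta/2$ for some $m=\mathrm{poly}(n,1/\varepsilon,\log(1/\delta))$. ∎

**THEOREM 3.2.** *Suppose that $\mathbf C$ has a learner with error $\eta<1/2$, where $\eta$ is a known multiple of $2^{-n}$. Then, for every odd constant $k$, it has a learner with error $\beta_k(\eta)$.*

*Proof.* We use Freund's potential. Let $\Phi^i_r$ be the probability that a majority of $k$ votes is wrong, given that $r$ of the first $i$ are correct and that the rest err independently with probability $\eta$. Put $w^i_r=\Phi^{i+1}_r-\Phi^{i+1}_{r+1}\in[0,1]$. Then

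$$\Phi^i_r=\Phi^{i+1}_{r+1}+\eta\,w^i_r.\tag{4}$$

Given $h_1,\dots,h_i$, let $r(x)$ be the number of them that are correct on $x$. The filter accepts $x$ with probability $w^i_{r(x)}$. Let $q$ be its overall acceptance probability. By (4), adding $h_{i+1}$ changes the mean potential by $q(\varepsilon_i-\eta)$, where $\varepsilon_i$ is the error of $h_{i+1}$ on accepted instances. If $q=0$, there is no change.

To supply an example, make up to $R=\lceil2k/\alpha\rceil$ draws and return the first accepted one, or the last one if none is accepted. A circuit containing the sampler, the target, and the earlier hypotheses can do this. The resulting distribution has complexity $O(R(s+\sum_{j\le i}|h_j|+\mathrm{poly}(n)))$, and is within distance $(1-q)^R$ of the filtered distribution.

Call the learner with this complexity bound, slack $\alpha/(2k)$, and failure probability $\delta/k$. If it succeeds, the mean potential rises by at most

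$$\frac{\alpha}{2k}+q(1-q)^R\le\frac\alpha k.$$

The mean potential starts at $\beta_k(\eta)$ and ends at the error of the majority. The running time is a $k$-fold composition of polynomials, and so is polynomial. ∎

### 3.3. *A Class with Prescribed Noise Levels*

Both negative results follow from one construction. Its parameters are a set $J\subseteq\{1,\dots,n\}$ of *levels* and, for each $j\in J$, a multiple $\eta_j$ of $2^{-n^2}$ with $0<\eta_j<1/2$.

Suppose that we see independent copies of a uniform sign, one for each $j\in J$ with $j\le k$, where copy $j$ is flipped with probability $\eta_j$. Let $B_k$ be the least probability of error in guessing the sign.

**THEOREM 3.3.** *Under the LWE assumption there is a polynomially bounded $N=N(n)\ge n^2$ with the following property. For every choice of levels and rates there is a concept class $\mathbf C$, with a distribution $\mathcal D_c$ of complexity at most $N$ for each concept $c$, such that:*

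*(a) Let $j\in J$ and $\alpha\ge N^{-j}$. Under every distribution of complexity at most $N^j$, the class can be learned to error $\eta_j+\alpha$, with probability $1-\delta$, in time $N^j\mathrm{poly}(n,1/\alpha,\log(1/\delta))$. Under any distribution, it can be learned to error $\alpha$ in time $2^n\mathrm{poly}(n,1/\alpha,\log(1/\delta))$.*

*(b) If an algorithm runs in time $\mathrm{poly}(n)$ and outputs hypotheses of size at most $N^{k+1}/2$, then for some $c\in\mathbf C_n$ its expected error under $\mathcal D_c$ is at least $B_k-\mathrm{negl}(n)$.*

We define the class here and prove the two parts in the next two subsections.

*Instances.* Let $\ell$ be $2n^2$ plus the length of a ciphertext. A *public string* and an *instance* have the forms

$$K=\big(pk,\sigma,(\rho_j,d_j)_{j\in J}\big),\qquad x=\big(K,\xi,r,(C_j)_{j\in J},\pi\big).$$

The tag of $x$ is $z=(\xi,r)$. The instance is *well formed* if there are a sign $y$, masks $u_j$, and coins for which $\xi$ is an encryption of $y$ under $pk$, and each $C_j$ is an encoding of $(z,y,u_j)$ under $(\rho_j,d_j)$.

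This is an $NP$ statement of polynomial length, and it involves neither $\sigma$ nor $\pi$. For a well-formed $x$, let $y(x)$ and $u_j(x)$ be given by its lexicographically first witness. Call $x$ *$K$-valid* if it begins with $K$ and $\pi$ is an accepted proof of this statement. These definitions apply to arbitrary strings $K$, and do not mention any polynomial $g$.

Let $N$ be the least power of two above a sufficiently large fixed power of $n$. We require that $N$ exceed the length of an instance. We also require that circuits of size $N/2$ suffice to assemble an instance, with a real or a simulated proof, even when all $n$ levels are present.

*The polynomials.* At level $j$ we apply Section 2 with $\eta=\eta_j$, $S=N^j$, and $t=t_j=N^{j+1}$. Its conditions hold because $N^2\le t_j\le2^{n^2}$ and $j\log N=o(N)$.

For a string $K$ and a distribution $\mathcal D$ of complexity at most $N^j$, define

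$$\mu_{K,\mathcal D}(z,u)=\Pr_{x\sim\mathcal D}\big[x\text{ is }K\text{-valid and well formed, with tag }z\text{ and }u_j(x)=u\big].$$

There are at most $2^N2^{t_j/4}\le2^{t_j/2}$ such measures. Call a polynomial *good* if it is opaque and fair to all of them. By Lemmas 2.1 and 2.3, at least half of the polynomials are good. Fix a good $g_j$ for each level, and write $F_j=F_{g_j}$.

*Concepts.* Generate $(pk,sk)$, $\sigma$, and the $\rho_j$ independently, and set $d_j=\mathrm{Digest}(\rho_j,F_j)$. Each outcome in which $\sigma$ is sound gives a concept

$$c(x)=\begin{cases}\text{the decryption of }\xi\text{ under }sk&\text{if }x\text{ is }K\text{-valid},\\-1&\text{otherwise.}\end{cases}$$

These concepts form $\mathbf C_n$. They have circuits of fixed polynomial size, since they contain the digests and not the polynomials.

The distribution $\mathcal D_c$ chooses $y$, $r$, and the masks independently and uniformly, and computes $\xi$, the $C_j$, and $\pi$ honestly. The label of the resulting instance is $y$. In particular, anyone who knows $K$ can generate labeled examples.

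### 3.4. *The Learning Algorithm*

*Proof of Theorem 3.3(a).* The advice is $F_j$. Put $a=\lceil1/\alpha\rceil$ and $t=t_j$, and draw $\lceil a^2t\ln(2a^2t/\delta)\rceil$ examples.

If no example is positive, output the constant $-1$. Otherwise, read $K$ from a positive example, and store the tags and labels of all $K$-valid examples. Output the following hypothesis.

1. If $x$ is not $K$-valid, predict $-1$.
2. Otherwise, if its tag is stored, predict the stored label.
3. Otherwise, predict $\mathrm{Decode}(\rho_j,F_j,C_j)$.

By (L1), the running time is as stated.

Consider the measure $\mu_{K,\mathcal D}$ for the target's public string. At most $a^2t$ tags are not $a$-light, and with probability at least $1-\delta/2$ each of them occurs in a valid example. If the positive instances have mass above $\alpha$, then one of them occurs with probability at least $1-\delta/2$. Assume that neither event fails.

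If the output is constant, its error is at most $\alpha$. Otherwise $K$ is the target's public string, and step 1 is always correct. Step 2 is always correct because the tag of a valid instance determines its label.

An instance that reaches step 3 has a light tag, and it is well formed because $\sigma$ is sound. Its label is therefore $y(x)$. By (L2), the prediction is $y(x)\,e(g_j(z)+u_j(x))$. Since $g_j$ is fair, (3) bounds the error by $\eta_j+\alpha$.

For the last assertion, draw $\lceil\ln(1/\delta)/\alpha\rceil$ examples and again output $-1$ if none is positive. Otherwise, try all $2^n$ seeds to find a secret key for $pk$. Any such key decrypts every well-formed instance correctly. ∎

### 3.5. *The Lower Bound*

*Proof of Theorem 3.3(b).* Generate $K$ as above, without conditioning on soundness. Given $K$, a polynomial-size circuit can generate training examples and run the algorithm to obtain a hypothesis $h$. Generate one more example $(x,y)$.

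We change this experiment in four steps. Each changes $\Pr[h(x)\ne y]$ by a negligible amount. The procedure that obtains $h$ from $K$ is never changed.

*Step 1. Generate $\sigma$, and the proof in $x$, by the simulator.* Condition on the keys, all pairs $(\rho_j,d_j)$, and the statement and witness of $x$. The rest of the experiment is a polynomial-size circuit applied to $(\sigma,\pi)$, so zero knowledge applies. The digests are constants of this circuit, and the time needed to compute them does not matter.

*Step 2. Let the ciphertext $\xi$ in $x$ encrypt $1$ instead of $y$.* Condition on $y$ and all pairs $(\rho_j,d_j)$. The rest of the experiment is a polynomial-size circuit applied to $(pk,\xi)$. It uses neither $sk$ nor the coins of $\xi$, so the security of the encryption applies.

*Step 3. For each level $j>k$ in turn, let $C_j$ encode $(z,1,u_j)$ instead of $(z,y,u_j)$.* Condition on $y$, the keys, $\xi$, $\sigma$, $\tau$, and the pairs $(\rho_i,d_i)$ for $i\ne j$. Only the case $y=-1$ needs an argument.

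Let $T(\rho_j,d_j)$ form $K$, obtain $h$, and output the following test. On input $(r,C)$, the test generates the encodings of the other levels, puts $C$ at level $j$, simulates the proof, and reports whether $h$ disagrees with $y$.

The test has size at most $N^{k+1}/2+N/2\le N^j$, and $T$ has polynomial size. The string $r$ is independent of the test. The mask $u_j$ is uniform and is used only in $C_j$. Since $g_j$ is opaque, Theorem 2.2 bounds the change by $6\cdot2^{-n}$.

*Step 4. For each level $j\le k$ in turn, let $C_j$ encode $(z,v_j,u_j^*)$, where*

$$v_j=F_j(z,y,u_j),\qquad u_j^*=-1-g_j(z)\bmod2^\ell.$$

We have $e(g_j(z)+u_j^*)=1$, so the old and new inputs have the same value under $F_j$. Both are independent of $\rho_j$. After conditioning on them and on the other levels, (L3) applies.

In the final experiment, $h$ and $x$ depend on $y$ only through the signs $v_j$ with $j\le k$. The original masks are uniform and are used nowhere else. Hence, conditionally on all other randomness, $y$ is uniform and the $v_j$ are independent copies of it, flipped with probabilities $\eta_j$. It follows that $\Pr[h(x)\ne y]\ge B_k$.

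In the original experiment the error is thus at least $B_k-\mathrm{negl}(n)$. Conditioning on a sound $\sigma$ changes this negligibly, and some concept has at least the average error. ∎

### 3.6. *The Resources Needed for Learning*

**THEOREM 3.4.** *Make the LWE assumption, and let $\eta=\eta(n)$ be a multiple of $2^{-n}$ with $0<\eta<1/2$. There is a concept class with the following properties.*

- *It has a learner with error $\eta$ and running time $s\cdot\mathrm{poly}(n,1/\alpha,\log(1/\delta))$.*
- *For every algorithm that runs in time $\mathrm{poly}(n)$ there is an odd constant $k$ such that, for some concept and some distribution of complexity at most $N$, its expected error is at least $\beta_k(\eta)-\mathrm{negl}(n)$.*

*In particular, there is a class that has a weak learner and no strong learner.*

*Proof.* Use all $n$ levels, with $\eta_j=\eta$. Put $M=\max(s,1/\alpha)$. The learner uses the least $j\ge1$ with $N^j\ge M$, so that $N^j\le NM$. If this $j$ exceeds $n$, then $2^n\le M$, and the learner searches for the key instead.

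A polynomial-time algorithm outputs hypotheses of size at most $N^{k+1}/2$ for some odd constant $k$. The best guess from $k$ equally noisy copies is their majority, so $B_k=\beta_k(\eta)$.

Finally, take $\eta=1/128$. A strong learner run with $s=N$ and $\alpha=\delta=1/n$ takes polynomial time and has expected error at most $2/n$. But $\beta_k(\eta)\ge\eta^k$ is a positive constant. ∎

If $\eta=1/2-\gamma$, then each copy is within total variation distance $\gamma$ of a fair coin, so $\beta_k(\eta)\ge1/2-k\gamma$. Thus an inverse-polynomial advantage cannot be improved by more than a constant factor.

Next we show that even strong learnability does not bring the resource bounds of the distribution-free theory.

**THEOREM 3.5.** *Make the LWE assumption, and fix $0<\zeta\le1$. There is a class with a strong learner and the following property. Every algorithm that runs in time $\mathrm{poly}(n)$ and outputs hypotheses of size at most $H=\mathrm{poly}(n)$ has expected error at least $H^{-\zeta}/5$, for some concept and some distribution of complexity at most $N$. This class is not weakly learnable in Valiant's model.*

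*Proof.* Put $b=\lceil3/\zeta\rceil$. Let $J$ consist of the powers of two up to $n$, and let $\eta_j$ be the largest power of two that is at most $N^{-j/b}/4$.

Put $M=\max(s,N,(2/\alpha)^b)$. The learner uses the least $j\in J$ with $N^j\ge M$, with slack $\alpha/2$. Then $N^j\le M^2$ and $\eta_j\le\alpha/2$. If there is no such $j$, then $M>N^{n/2}\ge2^n$, and it searches for the key. This is a strong learner.

For the lower bound, let $k\ge0$ be least with $N^{k+1}\ge2H$. Then $N^k\le2H$. The levels $j\le k$ number at most $k$, and their sum is at most $2k$. The best guess is wrong whenever all copies are flipped, and it is wrong with probability $1/2$ if there are no copies. Since $8\le N^{1/b}$,

$$B_k\ge\frac12\prod_{j\in J,\ j\le k}\eta_j\ge\frac12\,8^{-k}N^{-2k/b}\ge\frac12N^{-3k/b}\ge\frac14H^{-\zeta}.$$

Theorem 3.3(b) gives the stated bound.

Suppose that the class were weakly learnable in Valiant's model. By [Fre95, Theorem 3.11], it could be learned to error $\varepsilon$, with probability $1-\delta$, in time $\mathrm{poly}(n,1/\varepsilon,1/\delta)$ and with hypotheses of size $\mathrm{poly}(n,\log(1/\varepsilon))$. One polynomial $H(n)$ bounds this size for all $\varepsilon\ge2^{-n}$. Taking $\varepsilon=\delta=1/(20H)$ gives expected error at most $1/(10H)$, a contradiction. ∎

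### 3.7. *Relations to Other Bounds*

Freund's lower bound [Fre95, Theorem 3.12] counts the calls made by a booster that knows nothing about the concept class. Theorem 3.4 gives the same binomial tail for algorithms that know the class completely. The exponent of the hypothesis size takes the place of the number of calls.

Kearns and Valiant [KV94] separated weak from strong learning under a single distribution. There a booster has no guarantee on the distributions it creates. In Theorem 3.4 the weak learner succeeds on all of them.

Blanc *et al.* [BHKT24] proved a lower bound that also holds for all algorithms, for classes that are weakly learnable under smooth distributions. It shows that a polynomial overhead in sample size is necessary, in a setting where boosting itself is possible.

Agnostic boosters [KK09, Fel10] change the labels and leave the distribution of instances fixed. They require a weak learner that tolerates incorrect labels, and our results do not apply to them.

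## 4. EXTENSIONS

### 4.1. *Uniform Learning Algorithms*

The advice consists of a good polynomial, and half of all polynomials are good. A derandomization assumption shortens it enough to be placed in the instances.

**THEOREM 4.1.** *In addition to the LWE assumption, suppose that some language in $\mathrm{DTIME}(2^{O(m)})$ requires circuits of size $2^{\Omega(m)}$ at all large lengths $m$, even with gates for a $PSPACE$-complete language. Then the learners of Theorems 3.4 and 3.5 can be made uniform. In Theorem 3.4 the sample size and hypothesis size remain linear in $s$, and the running time becomes polynomial in $s$.*

*Proof.* The assumption gives a generator that maps $O(\log M)$ bits to $M$ bits in time $\mathrm{poly}(M)$, and that fools such oracle circuits of size $M$ with error $1/M$ [IW97, KM02].

Reserve $3n^3$ additional bits in the public string before choosing $N$. Whether a polynomial is good at level $j$ can be decided in space $\mathrm{poly}(t_j)$, because every quantifier and probability in the definition ranges over strings of that length. It can therefore be decided by an oracle circuit of size $\mathrm{poly}(t_j)$. So some seed of length $O(\log t_j)\le n^2$ generates a good polynomial.

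Choose such a polynomial as $g_j$. In every concept, write $J$, the rates, and the seeds in the reserved bits.

The learner first draws $\lceil\ln(2/\delta)/\alpha\rceil$ examples and outputs $-1$ if none is positive. Otherwise it reads $K$, selects its level, and computes $g_j$ in time $\mathrm{poly}(t_j)$. It then proceeds as before, with failure probability $\delta/2$. The lower bound is unchanged, since the reserved bits are constants. ∎

### 4.2. *A Circuit Lower Bound Is Necessary*

It is open whether there is a constant $b$ such that every language in $P$ has circuits of size $O(m^b)$. Given one-way functions, a separation for uniform learners would settle this question.

**THEOREM 4.2.** *Suppose that one-way functions secure against polynomial-size circuits exist, and that such a constant $b$ exists. Then every class with a uniform weak learner has a uniform strong learner.*

*Proof.* Let the weak learner have error $1/2-\gamma$. Choose $w=\mathrm{poly}(n,s,1/\alpha,1/\delta)$ larger than $n$, $1/\alpha$, $1/\delta$, $1/\gamma$, the description lengths of the sampler and the target, and a sufficiently large constant.

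Run the algorithm of Theorem 3.1, but always pass the complexity bound $s^*=w^{b+2}$ to the weak learner. Allow $w$ attempts per round, and continue with a constant hypothesis if all fail. The weak hypotheses have size $\mathrm{poly}(w)$, independently of the number of examples. A sample of size $w^{O(1)}$ therefore suffices for the counting argument of that proof. It remains to show that all rounds succeed.

Consider all random bits of a run, including those used by the sampler. Suppose first that they come from a cryptographic pseudorandom generator with a $w$-bit seed [HILL99]. A draw from the distribution of round $i$ is then computable in time $\mathrm{poly}(w)$ from the seed, the sampler, the target, the numerical parameters, $i$, and $O(\log w)$ fresh random bits.

These inputs have total length $O(w)$, so each bit of the draw has a circuit of size $O(w^b)$. The distribution thus has complexity $O(w^{b+1})\le s^*$. In every round, a call with fresh randomness succeeds with probability at least $1/2$.

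Given the bits of a run, a polynomial-size circuit can estimate all these success probabilities within $1/20$, except with negligible probability. By pseudorandomness, they are all at least $1/3$ in a truly random run as well, except with probability $\mathrm{negl}(w)$. A round with this success probability fails with probability at most $(2/3)^w$. The total failure probability is $\mathrm{negl}(w)\le\delta/2$. ∎

### 4.3. *Membership Queries*

The lower bounds can be made to hold for algorithms that may ask for the labels of instances of their choice. Use an encryption scheme that is secure against decryption queries made before the challenge. Such a scheme follows from the two tools of Section 3.1 [NY90].

The hypothesis is fixed before the test example is drawn. In Step 2 of Section 3.5, membership queries can therefore be answered by the decryption oracle. In Steps 1, 3, and 4, the key $sk$ can be a constant of the circuit that obtains $h$. The rest of the proof is unchanged.

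## 5. SUMMARY AND OPEN PROBLEMS

We have studied the distribution-dependent theory that Freund proposed, in the case where the dependence is on the cost of sampling. If the sample size or the hypothesis size grows as a power of this cost below one, the theory coincides with Valiant's. If linear growth is allowed then, under the LWE assumption, it is different. Weak and strong learning separate, and the error can decrease as a slow power of the hypothesis size. What remains true in general is boosting by majority with a constant number of votes.

Three questions remain open. The first is whether one-way functions suffice for the separation. The second is whether it can be shown with a hard distribution that is the same for all concepts, since ours depends on the public key. The third is whether a natural concept class exhibits it.
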